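\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\prob}{\mathbb{P}_N}
\newcommand{\qrob}{\mathbb{Q}_N}
\newcommand{\probsp}{\mathcal{P}([0,1])}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\begin{document}

\title{Large deviations of Jacobi type for unitary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
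We replace the Haar unitary behind a complex Jacobi ensemble with two soft edges by a unitary $t$-design, in dimension of order $N$. The large deviation principle for supports survives for all designs if and only if $t/N\to\infty$, and the one for empirical measures if and only if $t/N^2\to\infty$. When $t/N$ has a finite positive limit, we find all possible rate functions for supports. When $t/N^2$ has one, we find the spectral distributions that no sequence of designs can avoid.
\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

Let $P$ and $Q_0$ be projection matrices whose size and ranks grow proportionally to $N$, and let $Q=UQ_0U^*$ with a random unitary $U$. If $U$ is Haar distributed, the eigenvalues of $PQP$ form a Jacobi ensemble \cite{Collins}. Their empirical measure obeys a large deviation principle (LDP) in scale $1/N^2$ by Hiai--Petz \cite{HP}. Adapting a method of Guionnet \cite{Guionnet}, Ozeki \cite{Ozeki} obtained an LDP in scale $1/N$ for their support.

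In this note we determine how many moments of the Haar measure these theorems need. We assume that $U$ is a unitary $t$-design and that the limiting spectrum stays away from $0$ and $1$. Ozeki's theorem then holds for all designs exactly when $t/N\to\infty$. If $t/N\to\tau\in(0,\infty)$, each position $x$ has an explicit price $h(x)$. Every design produces a set of outliers of total price at most $\tau$ at precisely the Haar rate. On all other sets, the only constraints on a rate function are lower semicontinuity and an explicit lower bound (Theorem \ref{main}, Corollary \ref{hitting}). The Hiai--Petz theorem, which is the input of Guionnet's method, needs far more, namely $t/N^2\to\infty$. We find the exact threshold for each spectral distribution as well (Theorem \ref{bulk}).

The closest earlier work we know is that of Low \cite{Low}, who transferred Haar concentration inequalities to designs through moments. This gives upper tail bounds, without exact exponents. In rank one, the covering radius of a design is controlled by extreme zeros of orthogonal polynomials \cite{FL}, in the tradition of the Chebyshev--Markov inequalities. Duality between moment-matching measures and polynomials is standard for $k$-wise independent variables; see \cite{BGP}. For the Jacobi ensemble itself, the additivity of the cost of several outliers appears in \cite{GNR}. Our examples come from running Guionnet's method uniformly over all polynomial tilts of the Jacobi ensemble, and from a Bernstein-type inequality for many particles.

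\section{Jacobi ensemble and unitary designs}

We equip the space $\probsp$ of probability measures with the $1$-Wasserstein metric. For $x\in\R^n$ put $\hat\mu_x=n^{-1}\sum_i\delta_{x_i}$, $\Sigma_x=\{x_1,\dots,x_n\}$ and $\Delta(x)=\prod_{i<j}(x_j-x_i)$.

\begin{definition}
For integers $n=n(N)\ge1$ and $\kappa(N),\lambda(N)\ge0$, the Jacobi ensemble $\prob$ is the probability measure on $[0,1]^n$ with polynomial density
\[
F_N(x)=\frac{1}{Z(N)}\Delta(x)^2\prod_{i=1}^n w_N(x_i),\qquad w_N(x)=x^{\kappa(N)}(1-x)^{\lambda(N)}.
\]
\end{definition}

Let $d=2n+\kappa(N)+\lambda(N)$, and let $P$ and $Q_0$ project $\C^d$ onto its first $n$ and first $n+\kappa(N)$ coordinates. Write $x(U)\in[0,1]^n$ for the eigenvalues of $PUQ_0U^*P$ on the range of $P$, in uniformly random order. For Haar $U$ its law is $\prob$ \cite{Collins,HP}.

\begin{definition}
A $t$-design is a random $U\in \mathrm U(d)$ for which $\mathbb E[U^{\otimes t}\otimes\overline U^{\otimes t}]$ equals its Haar value. Its law need not be finitely supported or uniform.
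\end{definition}

Our standing assumption is
\begin{equation}\label{assumption}
n(N)/N\to\rho,\quad \kappa(N)/N\to\kappa,\quad\lambda(N)/N\to\lambda,\qquad \rho,\kappa,\lambda\in(0,\infty).
\end{equation}
Set $D=2\rho+\kappa+\lambda$ and, for $u\ge0$,
\[
\alpha(x)=\frac{\kappa^2}{x}+\frac{\lambda^2}{1-x},\qquad h(x)=\big(\sqrt{\alpha(x)}-D\big)_+,\qquad S_u=\{h\le u\}=[a_u,b_u].
\]
Here $h(0)=h(1)=\infty$. The following facts are known; see \cite{HP} for (i), \cite{Wachter,ST} for (ii) and \cite{Ozeki} for (iii).

\begin{proposition}\label{known}
\begin{itemize}
\item[(i)] The limit $B=\lim N^{-2}\log Z(N)$ exists. Under $\prob$, $\hat\mu_x$ obeys the LDP in scale $1/N^2$ with rate function
\[
I(\mu)=B-\rho^2\iint\log|x-y|\,d\mu\,d\mu-\rho\int\big(\kappa\log x+\lambda\log(1-x)\big)d\mu .
\]
\item[(ii)] $I$ has a unique zero $\mu_0$, whose support is $S_0$. For a constant $c_0$, the function
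\[
J_*(x)=-\kappa\log x-\lambda\log(1-x)-2\rho\int\log|x-y|\,d\mu_0(y)-c_0
\]
vanishes on $S_0$. Elsewhere it is the integral of $\sqrt{(\alpha(y)-D^2)/(y(1-y))}$ over the interval between $S_0$ and $x$.
\item[(iii)] With $\qrob=\prob$ and $J=J_*$, all open $O$ and closed $X$ in $[0,1]$ satisfy
\begin{equation}\label{hit}
\begin{split}
\liminf N^{-1}\log\qrob(\Sigma_x\cap O\ne\emptyset)&\ge-\inf_OJ,\\
\limsup N^{-1}\log\qrob(\Sigma_x\cap X\ne\emptyset)&\le-\inf_XJ.
\end{split}
\end{equation}
\end{itemize}
\end{proposition}

In the notation of \cite{Ozeki}, $J_*=2\rho V_{\mathrm{eff}}$. Let $\Pi_t$ be the real polynomials in $n$ variables of total degree at most $t$, and put $\|p\|=\int|p|\,d\prob$. A symmetric probability measure on $[0,1]^n$ is called \emph{$t$-exact} if it agrees with $\prob$ on $\Pi_t$. The next lemma is a form of the description of Grassmannian designs by zonal polynomials (cf.\ \cite{Roy}).

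\begin{lemma}\label{exact}
The laws of $x(U)$ for $t$-designs $U$ are precisely the $t$-exact measures.
\end{lemma}

\begin{proof}
A symmetric $p\in\Pi_t$ is a combination of products of the power sums $\mathrm{Tr}(PQ)^k$, of total degree at most $t$ in $Q$. So designs give $t$-exact laws.

Conversely, let $x$ have a $t$-exact law. Let $U_x$ rotate the plane of the coordinates $i$ and $d+1-i$ by $\arccos\sqrt{x_i}$, for each $i\le n$. Put $U=V_1U_xV_2$, where $V_1,V_2$ are independent Haar unitaries of the commutants of $P$ and $Q_0$. Then $x(U)$ has the law of $x$.

Consider $f(U)=\mathrm{Tr}(A_1U^{\otimes t}A_2U^{*\otimes t})$ for arbitrary matrices $A_1,A_2$. By Schur--Weyl duality, averaging $f(V_1UV_2)$ replaces $A_1$ by a combination of permutation operators times tensor products of $P$'s and identities. The same happens to $A_2$, with $Q_0$ for $P$. The average is thus a combination of products of traces of words in $P,Q$, with at most $t$ letters $Q$ in all. Hence it equals $p(x(U))$ for a symmetric $p\in\Pi_t$. Both our $U$ and a Haar unitary therefore give $\mathbb Ef=\int p\,d\prob$.
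\end{proof}

From now on $\qrob$ denotes the law of $x(U)$ for a $t(N)$-design. All our examples are produced by the following lemma.

\begin{lemma}\label{duality}
Let $A\subset[0,1]^n$ be a symmetric Borel set and $M$ a symmetric positive measure on $[0,1]^n$. Suppose that
\[
\int_A|p|\,d\prob+\int|p|\,dM\le\tfrac12\|p\|\qquad\text{for all symmetric }p\in\Pi_t.
\]
Then some $t$-exact measure coincides with $M$ on $A$.
\end{lemma}

\begin{proof}
The functional $\int_Ap\,d\prob-\int p\,dM$ is bounded in modulus by $\int_{A^c}|p|\,d\prob$. By the Hahn--Banach theorem it equals $\int_{A^c}\theta p\,d\prob$ with $|\theta|\le1$, and we may symmetrize $\theta$. Take $M+1_{A^c}(1+\theta)\prob$.
\end{proof}

We use two classical inequalities. The Green function of $[a,b]$ is
\[
g_{[a,b]}(z)=\operatorname{arccosh}\frac{|z-a|+|z-b|}{b-a},\qquad z\in\C .
\]
If $R$ is a complex polynomial of total degree at most $m$ and $X=X_1\times\dots\times X_j$ is a box in $\R^j$, then
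\begin{align}
\sup_X|R|&\le(m+1)^{2j}\,|X|^{-1}\int_X|R|,\label{Nik}\\
|R(z)|&\le\exp\big(m\max_lg_{X_l}(z_l)\big)\sup_X|R|,\qquad z\in\C^j.\label{BW}
\end{align}
The first follows by expanding in Legendre polynomials. The second is the Bernstein--Walsh--Siciak inequality \cite[Chapter 5]{Klimek}. Note that $g_{[0,1]}\le2\sqrt\eta$ within distance $\eta$ of $[0,1]$. We also write $\ell_\eta(x)=\log(|x|\vee\eta)$.

Finally, let $Y_N$ be random points of a compact metric space and let $s_N=N$ or $N^2$. The \emph{local rates} in scale $1/s_N$ are
\[
\underline r(y)=\lim_{\delta\to0}\liminf_{N\to\infty}-s_N^{-1}\log\mathrm{Prob}\big(\mathrm{dist}(Y_N,y)<\delta\big)
\]
and the corresponding $\overline r(y)$ with $\limsup$. Both are lower semicontinuous, and the LDP upper bound always holds with $\underline r$. The LDP holds if and only if $\underline r=\overline r$, which is then the rate function \cite[Section 4.1.2]{DZ}.

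\section{Main result}

For $u,\tau\ge0$ define the continuous functions
\[
G_u(z)=\int_0^ug_{S_s}(z)\,ds,\qquad
\Gamma_\tau(z_1,\dots,z_j)=\max\Big\{\sum_lG_{u_l}(z_l);\ u_l\ge0,\ \sum_lu_l\le\tau\Big\}.
\]
They are also jointly continuous in the parameter and the point. For $\xi\in[0,1]^j$ we abbreviate $J_*(\xi)=\sum_lJ_*(\xi_l)$.

We need three lemmas. The first is an instance of the Buyarov--Rakhmanov formula \cite{BR}.

\begin{lemma}\label{green}
$J_*(x)=\int_0^\infty g_{S_s}(x)\,ds$ on $[0,1]$. In particular $G_u\le J_*$ there, with equality exactly on $S_u$.
\end{lemma}

\begin{proof}
We have $(D+s)^2(y-a_s)(y-b_s)=y(1-y)(\alpha(y)-(D+s)^2)$, and $g_{S_s}'(y)=((y-a_s)(y-b_s))^{-1/2}$ for $y>b_s$. For $x>b_0$ the integral is therefore
\[
\int_{b_0}^x\int_0^{h(y)}\frac{(D+s)\,ds\,dy}{\sqrt{y(1-y)(\alpha(y)-(D+s)^2)}}=\int_{b_0}^x\sqrt{\frac{\alpha(y)-D^2}{y(1-y)}}\,dy .
\]
The case $x<a_0$ is the same. Finally, $g_{S_s}(x)>0$ exactly when $s<h(x)$.
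\end{proof}

\begin{lemma}\label{weighted}
\begin{itemize}
\item[(i)] For $u\ge0$ there are positive polynomials $f_u=f_{u,N}$ of degree at most $uN$ such that $N^{-1}\log f_u\to G_u$ uniformly on $[0,1]$.
\item[(ii)] Fix $j$ and $\tau$. Let $q$ be a complex polynomial in $j$ variables of degree at most $\tau N$, with $|q|\le e^{NJ_*}$ on $S_\tau^j$. Then $|q|\le N^Ce^{N\Gamma_\tau}$ on $\C^j$ for large $N$, with $C$ and the threshold for $N$ independent of $q$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $T_{m,s}$ be the Chebyshev polynomial of degree $m$ transplanted to $S_s$. On $\R$, the ratio of $1+T_{m,s}^2$ to $\exp(2mg_{S_s})$ lies in $[1/4,2]$. Take $f_u=\prod_{l=1}^L(1+T_{m,lu/L}^2)$ with $L=\lfloor\sqrt N\rfloor$ and $m=\lfloor uN/2L\rfloor$.

(ii) Let $\pi_k$ be the orthonormal polynomials for $e^{-2NJ_*}dx$ on $S_\tau$. Since $J_*$ is Lipschitz on $S_\tau$, applying \eqref{Nik} to $\pi_k^2$ on intervals of length $1/N$ gives $|\pi_k|\le N^Ce^{NJ_*}$ on $S_\tau$ for $k\le\tau N$. The function $\log|\pi_k|-NG_{k/N}$ is subharmonic off $S_{k/N}$ and bounded near infinity. By Lemma \ref{green} it is at most $C\log N$ on $S_{k/N}$, and hence everywhere. Now expand $q$ in the products $\prod_l\pi_{k_l}(z_l)$ with $\sum_lk_l\le\tau N$. Each coefficient has modulus at most $1$.
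\end{proof}

Fix $j\ge1$ and write $x=(\xi,y)\in[0,1]^j\times[0,1]^{n-j}$. Under $\prob$, the conditional density of $\xi$ is $\gamma_y=\omega_y/\int\omega_y$, where
\[
\omega_y(\xi)=e^{jNc_0}\Delta(\xi)^2\prod_{l=1}^j\Big(w_N(\xi_l)\prod_i(\xi_l-y_i)^2\Big).
\]
We say that a statement holds \emph{for typical $y$} if it holds for all large $N$ whenever $\hat\mu_y$ lies in a suitable fixed neighborhood of $\mu_0$. By Proposition \ref{known}, the other $y$ have probability at most $e^{-cN^2}$.

Parts (a) and (b) below are $j$-variable versions of the estimates in \cite{Guionnet,Ozeki}. Part (c) is what allows us to tilt by a polynomial.

\begin{lemma}\label{conditional}
Let $t(N)/N\to\tau<\infty$. Fix $\eps,L>0$ and a nonempty open $O\subset[0,1]^j$. For typical $y$,
\begin{itemize}
\item[(a)] $\gamma_y\le\exp(-N(J_*\wedge L-\eps))$ on $[0,1]^j${\rm;}
\item[(b)] $\int_O\gamma_y\ge\exp(-N(\inf_OJ_*+\eps))${\rm;}
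\item[(c)] $|q(z)|\le e^{N(\Gamma_\tau(z)+\eps)}\int|q|\gamma_y$ for all $z\in[0,1]^j$ and all $q$ of degree at most $t(N)$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to treat $\omega_y$ in place of $\gamma_y$, since (a) and (b) for $\omega_y$ give $e^{-\eps N}\le\int\omega_y\le e^{\eps N}$.

Let $\eta$ be small. Define $\omega_y^\eta$ from $\omega_y$ by deleting $\Delta(\xi)^2$ and replacing the modulus of each linear factor by its maximum with $\eta$. Define $J_\eta$ from the first formula for $J_*$ by replacing each logarithm by $\ell_\eta$. For typical $y$, $N^{-1}\log\omega_y^\eta$ is uniformly within $\eta$ of $-J_\eta$. With $\zeta=(\mathrm i\eta,2\mathrm i\eta,\dots,j\mathrm i\eta)$ we have
\begin{equation}\label{sandwich}
\omega_y(\xi)\le\omega_y^\eta(\xi)\le\eta^{-j^2}|\omega_y(\xi+\zeta)|,\qquad\xi\in[0,1]^j.
\end{equation}
By Dini's theorem $J_\eta\wedge L\uparrow J_*\wedge L$ uniformly as $\eta\downarrow0$. This gives (a).

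For (b), choose a closed box $X\subset O\cap(0,1)^j$ on which $J_*\le\inf_OJ_*+\eps/2$. Jensen's inequality gives $\int_X\omega_y\ge|X|\exp(|X|^{-1}\int_X\log\omega_y)$. The average of $\log|\xi_l-y_i|$ over an interval is continuous in $y_i$. So for typical $y$ the average of $N^{-1}\log\omega_y$ is within $\eps/4$ of that of $-J_*$.

For (c), note that $q\omega_y$ has degree $O(N)$. By \eqref{Nik} and \eqref{BW},
\[
|(q\omega_y)(\xi+\zeta)|\le e^{C\sqrt\eta N}\int|q|\omega_y ,
\]
where constants $C$ do not depend on $\eta$. By \eqref{sandwich} and $J_\eta\le J_*$, we get $|q(\xi+\zeta)|\le e^{N(J_*(\xi)+C\sqrt\eta)}\int|q|\omega_y$. Lemma \ref{weighted}(ii), applied to a multiple of $q(\cdot+\zeta)$, now yields
\[
|q(z)|\le\exp\big(N(\Gamma_{\tau+\eta}(z-\zeta)+C\sqrt\eta)\big)\int|q|\omega_y .
\]
For small $\eta$ this is (c), by uniform continuity.
\end{proof}

Let $\cK$ be the compact space of nonempty closed subsets of $[0,1]$ with the Hausdorff metric $d_H$. Put $H(K)=\sum_{x\in K}h(x)$. For $K\supset S_0$ put
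\[
\cJ_*(K)=\sum_{x\in K}J_*(x),\qquad \cG_\tau(K)=\sup\{\Gamma_\tau(z_1,\dots,z_j);\ j\ge1,\ z_l\in K\text{ distinct}\},
\]
and let both be $\infty$ if $K\not\supset S_0$. Taking $u_l=h(z_l)$ shows that $\cG_\tau=\cJ_*$ on $\{H\le\tau\}$.

\begin{theorem}\label{main}
Assume \eqref{assumption} and $t(N)/N\to\tau\in(0,\infty)$.
\begin{itemize}
\item[(i)] For every sequence of $t(N)$-designs, the local rates of $\Sigma_x$ in scale $1/N$ satisfy $\underline r\ge\cG_\tau$ on $\cK$, and $\underline r=\overline r=\cJ_*$ on $\{H\le\tau\}$.
\item[(ii)] Conversely, let $\cJ:\cK\to[0,\infty]$ be lower semicontinuous, with $\cJ\ge\cG_\tau$ on $\cK$ and $\cJ=\cJ_*$ on $\{H\le\tau\}$. Then, for some sequence of $t(N)$-designs, $\Sigma_x$ obeys the LDP in scale $1/N$ with rate function $\cJ$.
\end{itemize}
\end{theorem}

Outliers thus share one budget. Suppose that $x\ne y$ and $h(x),h(y)\le\tau<h(x)+h(y)$. Every design then produces each of these two outliers at the Haar rate, yet some designs make their joint appearance superexponentially unlikely.

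\begin{proof}
Steps 1--3 prove (i), and Steps 4 and 5 prove (ii).

\step{Step 1. No gaps in $S_0$:}
We use the moment argument of \cite{Low}. Fix $k\ge1$, and let $Y=\int x^k\,d(\hat\mu_x-\mu_0)$ and $m=\lfloor t/2k\rfloor$. For $\delta,\eps>0$, exactness and Proposition \ref{known} give
\[
\qrob(|Y|>\delta)\le\delta^{-2m}\int Y^{2m}d\prob\le\delta^{-2m}\big(\eps^{2m}+e^{-c(\eps)N^2}\big).
\]
Since $m$ is of order $N$ and $\eps$ is arbitrary, $\hat\mu_x$ leaves any given neighborhood of $\mu_0$ with superexponentially small probability. The same then holds for the event that some point of $S_0$ is at distance at least $\delta$ from $\Sigma_x$. In particular $\underline r(K)=\infty$ if $K\not\supset S_0$.

\step{Step 2. The upper bound:}
Let $u_1+\dots+u_j<\tau$. By exactness and Lemmas \ref{green}, \ref{weighted}(i) and \ref{conditional}(a),
\begin{equation}\label{moment}
\int\prod_{l\le j}f_{u_l}(x_l)\,d\qrob=\int\prod_{l\le j}f_{u_l}(x_l)\,d\prob\le e^{o(N)}.
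\end{equation}
Atypical $y$ are negligible here, because the integrand is at most $e^{CN}$.

Let $z_1,\dots,z_j\in K$ be distinct and let $\delta$ be small. If $d_H(\Sigma_x,K)<\delta$, then $j$ distinct coordinates of $x$ lie within $\delta$ of the respective $z_l$. There are at most $n^j$ choices of these coordinates. Markov's inequality and \eqref{moment} give $\underline r(K)\ge\sum_lG_{u_l}(z_l)$. Hence $\underline r\ge\cG_\tau$.

\step{Step 3. The lower bound:}
First let $K=S_0\cup\{z_1,\dots,z_j\}$ with $u_l=h(z_l)$ and $\sum_lu_l<\tau$; we allow $z_l\in S_0$. Choose $\eta>0$ with $\sum_lu_l+2j\eta<\tau$, and set
\[
\Phi(x)=\prod_{l\le j}f_{u_l}(x_l)\big(1-(x_l-z_l)^2\big)^{\lfloor\eta N\rfloor}.
\]
We have $G_{u_l}(z_l)=J_*(z_l)$. So Lemma \ref{conditional}(b), on small neighborhoods of $z$, gives $\int\Phi\,d\qrob=\int\Phi\,d\prob\ge e^{-o(N)}$.

Fix $\delta>0$. Each of the following events contributes at most $e^{-cN}$ to $\int\Phi\,d\qrob$.
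\begin{itemize}
\item Some $l\le j$ has $|x_l-z_l|\ge\delta$. Then $\Phi\le(1-\delta^2)^{\lfloor\eta N\rfloor}\prod_lf_{u_l}(x_l)$, and \eqref{moment} applies.
\item Some $i>j$ has $\mathrm{dist}(x_i,S_0)\ge\delta$. Then $f_\eta(x_i)$ is exponentially large, as $G_\eta>0$ off $S_0$. Apply \eqref{moment} with $j+1$ factors and sum over $i$.
\item Some point of $S_0$ is at distance at least $\delta$ from $\Sigma_x$. Use Step 1 and $\Phi\le e^{CN}$.
\end{itemize}
Outside these events $d_H(\Sigma_x,K)<\delta$. There also $\Phi\le e^{N(J_*(z)+\eps)}$, where $\eps\to0$ with $\delta$. Thus $\overline r(K)\le J_*(z)$.

Now let $K\supset S_0$ be arbitrary with $H(K)\le\tau$. The points of $K\setminus S_0$ accumulate only at $S_0$. Keeping finitely many of them and moving these slightly towards $S_0$, we approximate $K$ by sets of the above kind with $J_*(z)\le\cJ_*(K)$. Lower semicontinuity gives $\overline r(K)\le\cJ_*(K)=\cG_\tau(K)$, and (i) follows.

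\step{Step 4. What can be removed and what can be added:}
In this step $p\in\Pi_t$ is symmetric, and all estimates hold for large $N$ uniformly in $p$. First,
\begin{equation}\label{crude}
\sup_{[0,1]^n}|p|\le e^{CN\log N}\|p\|.
\end{equation}
Indeed, $\max F_N\ge1$, and $|\partial_iF_N|\le2d^2\max F_N$ by Markov's polynomial inequality. So $F_N\ge1/2$ on some cube of side $N^{-4}$ in $[0,1]^n$. Apply \eqref{Nik} and \eqref{BW} to $p$ on this cube.

For $m\ge1$ let $X_m=\{\xi\in[0,1]^m;\ \sum_lh(\xi_l)\ge\tau+1/m\}$. Let $A_m$ be the set of $x$ for which some $m$ coordinates, with distinct indices, form a point of $X_m$. If $\xi\in X_m$ and $\sum_lu_l\le\tau$, then $u_l<h(\xi_l)$ for some $l$. So $J_*>\Gamma_\tau$ on the compact set $X_m$, by Lemma \ref{green}. For typical $y$, Lemma \ref{conditional}(a) and (c) therefore give
\[
\int_{X_m}|p(\xi,y)|\gamma_y(\xi)\,d\xi\le e^{-cN}\int|p(\xi,y)|\gamma_y(\xi)\,d\xi .
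\]
Integrate in $y$, use \eqref{crude} for atypical $y$, and sum over the choices of indices. We obtain
\begin{equation}\label{remove}
\int_{A_m}|p|\,d\prob\le e^{-c_mN}\|p\|,\qquad c_m>0.
\end{equation}

Next let $K\supset S_0$ and $\delta>0$. Choose distinct $z_1,\dots,z_j\in K$ forming a $\delta/2$-net of $K$. Under $\prob$, with probability at least $1/2$, $y$ is typical and all its coordinates are within $\delta/2$ of $S_0$. Condition $y$ on this event, and let $M_{K,\delta}$ be the symmetrized law of $(z,y)$. It is carried by $\{d_H(\Sigma_x,K)<\delta\}$. By Lemma \ref{conditional}(c) with $\eps=\delta/2$,
\begin{equation}\label{add}
\int|p|\,dM_{K,\delta}\le e^{N(\cG_\tau(K)+\delta)}\|p\|.
\end{equation}

\step{Step 5. Construction of the designs:}
Choose $K_1,K_2,\dots$ such that the pairs $(K_i,\cJ(K_i))$ are dense in the graph of $\cJ$ over $\{\cJ<\infty\}$. Each $K_i$ contains $S_0$. Put
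\[
M_m=\sum_{i\le m}e^{-N(\cJ(K_i)+2/m)}M_{K_i,1/m}.
\]
Since $\cJ\ge\cG_\tau$, \eqref{remove} and \eqref{add} show that $(A_m,M_m)$ satisfies the hypothesis of Lemma \ref{duality} for all $N\ge N_m$. Let $m=m(N)\le n$ tend to infinity so slowly that $N\ge N_{m(N)}$ for large $N$. Lemmas \ref{duality} and \ref{exact} give $t(N)$-designs with $\qrob=M_m$ on $A_m$.

If $H(K)\le\tau$, both local rates equal $\cJ(K)$ by (i). If $H(K)>\tau$, then finitely many points of $K$ already have total price above $\tau$. So $\{d_H(\Sigma_x,K)<\delta\}\subset A_m$ for small $\delta$ and large $N$. For any fixed $i$ with $d_H(K_i,K)<\delta/2$, we get for large $N$
\[
\qrob(d_H(\Sigma_x,K)<\delta)\ge e^{-N(\cJ(K_i)+2/m)}.
\]
In the other direction,
\[
\qrob(d_H(\Sigma_x,K)<\delta)\le m\exp\Big(-N\inf_{d_H(K',K)<2\delta}\cJ(K')\Big).
\]
Density and lower semicontinuity now give $\underline r(K)=\overline r(K)=\cJ(K)$.
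\end{proof}

In the formulation of \cite{Ozeki}, the result reads as follows.

\begin{corollary}\label{hitting}
Assume \eqref{assumption}.
\begin{itemize}
\item[(i)] Let $t(N)/N\to\tau\in(0,\infty)$. A lower semicontinuous $J:[0,1]\to[0,\infty]$ satisfies \eqref{hit} for some sequence of $t(N)$-designs if and only if $J\ge G_\tau$ on $[0,1]$ and
\[
J(x)=J_*(x)\quad\text{whenever}\quad\frac{\kappa^2}{x}+\frac{\lambda^2}{1-x}\le(2\rho+\kappa+\lambda+\tau)^2 .
\]
\item[(ii)] Every sequence of $t(N)$-designs satisfies \eqref{hit} with $J=J_*$ if and only if $t(N)/N\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The family of $K$ meeting a given open (closed) set is open (closed) in $\cK$. Also $\cG_\tau(K)\ge G_\tau(x)$ for $x\in K$. By Theorem \ref{main}(i), every sequence of designs satisfies the upper bound in \eqref{hit} with $G_\tau$. Taking $K=S_0\cup\{x\}$, it also satisfies the lower bound with $\inf_{O\cap S_\tau}J_*$ in place of $\inf_OJ$. Shrinking intervals to a point gives necessity.

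For sufficiency, put $\cJ(K)=\sum_{x\in K}J(x)$ if $K\supset S_0$, and $\cJ(K)=\infty$ otherwise. Theorem \ref{main}(ii) applies, and $\min_{K\ni x}\cJ(K)=J(x)$.

(ii) If $t(N)/N\to\infty$, the two bounds just stated hold for every $\tau$. Let $\tau\to\infty$, using $G_\tau\uparrow J_*$, $S_\tau\uparrow(0,1)$ and compactness. If $t(N)\le\tau N$ infinitely often, use at those $N$ the $\lfloor\tau N\rfloor$-designs from (i) with $J=\infty$ off $S_\tau$, and Haar unitaries at the other $N$.
\end{proof}

\section{Empirical measures}

For $(x,k)\in(0,1)\times\R$ define
\[
E(x,k)=\sqrt{\alpha(x)+4x(1-x)k^2}\ \ge\kappa+\lambda,\qquad v(x,k)=\frac{2x(1-x)k}{E(x,k)}.
\]
If $\mu\in\probsp$ has a density $f$, put $\Omega_\mu=\{(x,k);\ |k|\le\pi\rho f(x)\}$ and
\[
\cE(\mu)=\frac1{2\pi}\iint_{\Omega_\mu}\big(E(x,k)-\kappa-\lambda\big)\,dx\,dk-\rho^2 .
\]
Otherwise put $\cE(\mu)=\infty$. This functional will be the price of $\mu$. It is related to the price of an outlier by $h(x)=(E(x,0)-D)_+$.

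Write $\{\alpha\le E^2\}=[c-\sigma,c+\sigma]$, with $c=c(E)$ and $\sigma=\sigma(E)$. The identity $E^2((x-c)^2-\sigma^2)=x(1-x)(\alpha(x)-E^2)$ gives
\begin{equation}\label{ellipse}
(x-c)^2+v^2=\sigma^2,\qquad c^2-\sigma^2=\kappa^2/E^2,\qquad(1-c)^2-\sigma^2=\lambda^2/E^2 .
\end{equation}
On $\{k>0\}$ we use coordinates $(s,\varphi)\in(0,\infty)\times(0,\pi)$ given by $E=2s+\kappa+\lambda$ and $x=c+\sigma\cos\varphi$. Since $\partial_kE=2v$, we have $dx\,dk=ds\,d\varphi$.

Let $I_\eta$ be $I$ with every logarithm replaced by $\ell_\eta$. It is Wasserstein-Lipschitz on compactly supported probability measures on $\R$. On $\probsp$ it increases to $I$ as $\eta\downarrow0$. In the next three lemmas we assume $t(N)/N^2\to\tau\in(0,\infty)$.

\begin{lemma}\label{smooth}
There is $C$ such that, for each $\eta\in(0,1/2)$, all large $N$ and all $p\in\Pi_t$,
\begin{align}
F_N(x)&\le\exp\big(-N^2(I_\eta(\hat\mu_x)-\eta)\big),&&x\in[0,1]^n,\label{dens}\\
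|p(x)|&\le\exp\big(N^2(I_\eta(\hat\mu_x)+C\sqrt\eta)\big)\|p\|,&&x\in[-\eta,1+\eta]^n.\label{growth}
\end{align}
\end{lemma}

\begin{proof}
The first bound follows from $\log|\cdot|\le\ell_\eta$. For the second, average over the torus $z_i=x_i+\eta e^{\mathrm i\theta_i}$. The mean of $\log|p|$ is at least $\log|p(x)|$. The mean of $\log|z_i-z_j|$ is at least $\ell_\eta(x_i-x_j)$, and similarly for $z_i$ and $1-z_i$. So the mean of $\log|F_N|$ is at least $-N^2(I_\eta(\hat\mu_x)+o(1))$. Finally $pF_N$ has degree $O(N^2)$, so \eqref{Nik} and \eqref{BW} give $|pF_N|\le e^{C\sqrt\eta N^2}\|p\|$ on the torus.
\end{proof}

\begin{lemma}\label{slater}
Let $\cE(\mu)\le\tau$ and let $\cU$ be an open neighborhood of $\mu$. There are $\tau'<\tau$ and, for large $N$, symmetric real polynomials $q$ with $2\deg q\le\tau'N^2$, $\|q^2\|=1$ and $\int_{\{\hat\mu_x\in\cU\}}q^2d\prob\to1$.
\end{lemma}

\begin{proof}
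Integrals of functions of $(s,\varphi)$ are taken against $ds\,d\varphi/\pi$. The indicator $\chi$ of $\Omega_\mu\cap\{k>0\}$ has $\int\chi=\rho$ and $\int2s\chi=\cE(\mu)+\rho^2$. Its image under $x=c+\sigma\cos\varphi$ is $\rho\mu$. Take a convex combination with $1_{\{s\le\rho\}}$, of small weight, and then approximate in $L^1((1+s)ds\,d\varphi)$. We obtain a continuous $0\le\chi\le1$ of bounded support with $\int\chi=\rho$ and $\int2s\chi<\tau+\rho^2$, whose image is $\rho\mu'$ with $\mu'\in\cU$.

Let $p_i$ be the orthonormal Jacobi polynomials for $w_N$. By their explicit three-term recurrence, the diagonal and off-diagonal coefficients at index $i=sN$ are $c(E)+o(1)$ and $\sigma(E)/2+o(1)$. Here $E=2s+\kappa+\lambda$, and the errors are uniform for bounded $s$ (cf.\ \cite{KVA}). With $L=\lfloor\sqrt N\rfloor$ and $\varphi_l=\pi l/(L+1)$, put
\[
\psi_{b,l}=\sqrt{\frac2{L+1}}\sum_{i=1}^L\sin(i\varphi_l)\,p_{bL+i-1},\qquad b\ge0,\ 1\le l\le L,
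\]
and attach to it the point $(s,\varphi)=(bL/N,\varphi_l)$. These polynomials are orthonormal and have degree at most $sN+L$. The recurrence shows that $(x-c-\sigma\cos\varphi)\psi_{b,l}\to0$ in $L^2(w_N)$, uniformly for bounded $s$.

The attached points form a grid of asymptotic density $N$. As $0\le\chi\le1$, we can select $n$ of them, with bounded $s$, whose counting measure divided by $N$ tends to $\chi\,ds\,d\varphi/\pi$. Call the selected polynomials $\psi_1,\dots,\psi_n$, and let $q$ be the normalized multiple of $\det(\psi_a(x_i))/\Delta(x)$. Then $2\deg q\le N^2(\int2s\chi-\rho^2+o(1))$. The measure $q^2\prob$ is determinantal, with kernel the projection onto the span of the $\psi_a$. Under it, $\int x^m d\hat\mu_x$ has variance at most $1/n$ and mean $n^{-1}\sum_a\langle\psi_a,x^m\psi_a\rangle\to\int x^md\mu'$. Hence $\hat\mu_x\to\mu'$ in probability.
\end{proof}

The converse has to cover all polynomials, and not only squares. Its proof moves the points along ellipses, a device familiar from Bernstein inequalities on convex bodies \cite{Sar}, and counts their collisions.

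\begin{lemma}\label{bernstein}
Along a subsequence of $N$, let $p\in\Pi_t$ and $x\in[0,1]^n$ satisfy
\[
\max_{[0,1]^n}|pF_N|=1,\qquad|(pF_N)(x)|\ge e^{-o(N^2)},\qquad\hat\mu_x\to\mu .
\]
Then $\cE(\mu)\le\tau$.
\end{lemma}

\begin{proof}
By \eqref{growth}, $F_N(x)\ge e^{-CN^2}$. Then \eqref{dens} gives $I(\mu)<\infty$, so $\mu$ has no atoms.

Let $\m$ be a compactly supported measure on $(0,1)\times\R$ whose first marginal is at most $\rho\mu$. After relabeling, we can choose $n'\le n$ and numbers $k_i$ such that $N^{-1}\sum_{i\le n'}\delta_{(x_i,k_i)}\to\m$, with all $(x_i,k_i)$ in a fixed compact subset of $(0,1)\times\R$. Let $v_i,c_i$ be the values of $v,c$ at $(x_i,k_i)$, and put
\[
z_i(\theta)=c_i+(x_i-c_i)\cos\theta+v_i\sin\theta\quad(i\le n'),\qquad z_i(\theta)=x_i\quad(i>n').
\]
For real $\theta$ and $i\le n'$, \eqref{ellipse} shows that $z_i$ stays in a fixed compact subset of $(0,1)$ and that $|z_i''|\le1/2$.

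For $i\le n'$, let $u_i$ be the bounded harmonic extension of $N^{-1}\log w_N(z_i(\theta))$ to the two half-planes. The extension of $\log(c+\sigma\cos\theta)$ to $\mathrm{Im}\,\theta>0$ is a constant plus $2\log|1+\beta e^{\mathrm i\theta}|$, where $0\le\beta<1$ and $2\beta/(1+\beta^2)=\sigma/c$. Its inward normal derivative on $\R$ is $\sqrt{c^2-\sigma^2}/(c+\sigma\cos\theta)-1$. The same computation applies to $1-z_i$. By \eqref{ellipse}, the mean of $u_i$ on a small circle $|\theta|=\eps$ is therefore
\[
u_i(0)+\frac{2\eps}{\pi}\Lambda(x_i,k_i)+O(\eps^2)+o(1),\qquad\Lambda:=\frac{\alpha}{E}-\kappa-\lambda,
\]
uniformly in $i$.

Consider $R(\theta)=(pF_N)(z(\theta))/\prod_{i\le n'}w_N(z_i(\theta))$. It is a trigonometric polynomial of degree at most $t+n^2$. The function
\[
\log|R(\theta)|+N\sum_{i\le n'}u_i(\theta)-(t+n^2)|\mathrm{Im}\,\theta|
\]
is subharmonic and bounded above in each half-plane. It is nonpositive on $\R$, and hence everywhere. At $0$ it is at least $-o(N^2)$. Averaging on the circle and using Jensen's formula, we get
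\[
\sum_{R(\theta)=0}\log_+\frac{\eps}{|\theta|}\le\frac{2\eps}{\pi}N^2\Big(\tau+\rho^2-\int\Lambda\,d\m+O(\eps)\Big)+o(N^2),
\]
where zeros are counted with multiplicity.

Each ordered pair $i\ne j$ contributes a factor $z_i-z_j$ to $R$. Let $i,j\le n'$. On $[-\eps,\eps]$ this factor differs from $x_i-x_j+(v_i-v_j)\theta$ by at most $\eps|\theta|$. So it has a zero of modulus at most $|x_i-x_j|/(|v_i-v_j|-\eps)$ whenever this number lies in $(0,\eps]$. Letting $N\to\infty$ gives
\begin{equation}\label{collision}
\frac{\pi}{2\eps}\iint\log_+\frac{\eps(|v-v'|-\eps)}{|x-x'|}\,d\m\,d\m\le\tau+\rho^2-\int\Lambda\,d\m+O(\eps).
\end{equation}
Here $v'=v(x',k')$. The integrand is taken to be $0$ when $|v-v'|\le\eps$, so that it is lower semicontinuous.

Suppose that $\rho\mu$ dominates a nonzero singular measure $\nu$ with compact support in $(0,1)$. Take $\m=\nu\otimes(\delta_1+\delta_{-1})/2$. The left side of \eqref{collision} is then at least $b\eps^{-1}\int\nu([x-b\eps,x+b\eps])\,d\nu(x)$, for some $b>0$ and all small $\eps$. This tends to infinity as $\eps\to0$, since $\nu$ has infinite symmetric derivative $\nu$-almost everywhere. Thus $\mu$ has a density.

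Now take $d\m=1_\Omega\,dx\,dk/2\pi$ with $\Omega=\Omega_\mu\cap([\delta,1-\delta]\times[-1/\delta,1/\delta])$, and substitute $x'=x+\eps y$. The integrand is dominated by $\log_+(C/|y|)$, translations are continuous in $L^1$, and $\int\log_+(a/|y|)\,dy=2a$. So the left side of \eqref{collision} tends to
\[
\frac1{4\pi}\int dx\iint_{\Omega_x^2}|v(x,k)-v(x,k')|\,dk\,dk'=\int2kv\,d\m .
\]
The equality holds because each fiber $\Omega_x$ is a symmetric interval and $v$ increases in $k$. Since $2kv+\Lambda=E-\kappa-\lambda$, we obtain $\int(E-\kappa-\lambda)\,d\m\le\tau+\rho^2$. Let $\delta\to0$.
\end{proof}

\begin{theorem}\label{bulk}
Assume \eqref{assumption}. In {\rm(i)} and {\rm(ii)}, let $t(N)/N^2\to\tau\in(0,\infty)$.
\begin{itemize}
\item[(i)] For every sequence of $t(N)$-designs and every $\mu$ with $\cE(\mu)\le\tau$, the local rates of $\hat\mu_x$ in scale $1/N^2$ satisfy $\underline r(\mu)=\overline r(\mu)=I(\mu)<\infty$.
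\item[(ii)] There is a sequence of $t(N)$-designs for which every $\mu$ with $\cE(\mu)>\tau$ has a neighborhood of probability zero for all large $N$.
\item[(iii)] The LDP of Proposition \ref{known}{\rm(i)} holds for every sequence of $t(N)$-designs if and only if $t(N)/N^2\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Steps 1 and 2 prove (i), Step 3 proves (ii), and Step 4 proves (iii). Constants $C$ do not depend on $\eta$.

\step{Step 1. The lower bound:}
Given a neighborhood $\mathcal V$ of $\mu$, choose $\delta>0$ and $m$ such that
\[
\Psi(\nu)=\delta-\sum_{l\le m}\Big(\int x^l\,d(\nu-\mu)\Big)^2
\]
is negative off $\mathcal V$. Take $q$ from Lemma \ref{slater} with $\cU=\{\Psi>\delta/2\}$. For large $N$ the polynomial $q^2\Psi(\hat\mu_x)$ belongs to $\Pi_t$, so its integral under $\qrob$ is at least $\delta/4$. By \eqref{growth} for $q^2$,
\[
\qrob(\hat\mu_x\in\mathcal V)\ge\tfrac14\exp\big(-N^2(\sup\nolimits_{\mathcal V}I_\eta+C\sqrt\eta)\big).
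\]
Hence $\overline r(\mu)\le I_\eta(\mu)+C\sqrt\eta$. This shows that $\overline r(\mu)$ is finite and at most $I(\mu)$.

\step{Step 2. The upper bound:}
Fix $L<I(\mu)$ and $\eta\in(0,1/2)$. Let $\cU$ be the ball of radius $\delta$ around $\mu$. For small $\delta$ and large $N$, \eqref{dens} (with a sufficiently small truncation parameter) gives $F_N\le e^{-LN^2}$ on $\{\hat\mu_x\in\cU\}$. So the polynomial of Lemma \ref{slater} satisfies $q(x^*)^2\ge e^{LN^2}/2$ at some $x^*$ with $\hat\mu_{x^*}\in\cU$.

Let $x$ be any point with $\hat\mu_x\in\cU$, and order $x^*$ so that $\sum_i|x_i-x_i^*|\le2\delta n$. Define an affine map $T$ by $(Tz)_i=z_i+x_i^*-x_i$ if $|x_i^*-x_i|\le\eta$, and $(Tz)_i=x_i^*$ otherwise. Then $Tx=x^*$, and $T$ maps $[0,1]^n$ into $[-\eta,1+\eta]^n$. It moves empirical measures by at most $2\delta+2\delta/\eta$. If $\delta$ is small in terms of $\eta$, Lemma \ref{smooth} gives $q(Tz)^2F_N(z)\le e^{C\sqrt\eta N^2}$ on $[0,1]^n$.

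Let $K_N$ be the sum of the squares of an orthonormal basis of $\Pi_{\lfloor t/2\rfloor}$ in $L^2(\prob)$. By the Cauchy--Schwarz inequality,
\[
K_N(x)\ge\frac{q(Tx)^2}{\|(q\circ T)^2\|}\ge\tfrac12e^{N^2(L-C\sqrt\eta)}\qquad\text{whenever }\hat\mu_x\in\cU .
\]
By exactness, $\int K_N\,d\qrob=\dim\Pi_{\lfloor t/2\rfloor}\le(t+1)^n=e^{o(N^2)}$. Markov's inequality gives $\underline r(\mu)\ge L-C\sqrt\eta$. Let $\eta\to0$ and $L\uparrow I(\mu)$.

\step{Step 3. A design avoiding all other measures:}
Let
\[
A=\{x\in[0,1]^n;\ |p(x)|F_N(x)\le\tfrac12\|p\|\text{ for all }p\in\Pi_t\}.
\]
This set is closed and symmetric, and has volume at most $1$. Lemma \ref{duality} with $M=0$ gives a design with $\qrob(A)=0$. If $x\notin A$, then \eqref{Nik} shows that some nonzero $p\in\Pi_t$ has $|(pF_N)(x)|\ge e^{-CN\log N}\max|pF_N|$. By Lemma \ref{bernstein}, every subsequential limit of such $\hat\mu_x$ satisfies $\cE\le\tau$. This is (ii).

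\step{Step 4. The full principle:}
Suppose $t(N)/N^2\to\infty$. Let $\Phi$ be continuous on $\probsp$ and let $\eps>0$. By the Stone--Weierstrass theorem, some positive polynomial $\psi$ in finitely many moments has $|\log\psi-\Phi|\le\eps$. For large $N$ we have $\psi(\hat\mu_x)^{N^2}\in\Pi_t$. So $N^{-2}\log\int e^{N^2\Phi(\hat\mu_x)}$ has the same limit under $\qrob$ as under $\prob$. The theorems of Varadhan and Bryc \cite[Sections 4.3, 4.4]{DZ} give the LDP.

Suppose instead that $t(N)\le\tau N^2$ infinitely often. At those $N$ use the $\lfloor\tau N^2\rfloor$-designs of (ii), and at the others use Haar unitaries. The uniform measure $\mu$ on a sufficiently short interval around $1/2$ has $\cE(\mu)>\tau$ and $I(\mu)<\infty$. The LDP lower bound fails at $\mu$.
\end{proof}

\end{document}
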